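# On Robust Landscapes and Efficient Learning in the Logistic Model with Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression when each label is chosen by an adversary with probability $\eta<1/2$ and the normalized features are arbitrary. We give a polynomial-time algorithm that estimates the clean class probabilities to mean absolute error $\eta/(1-\eta)+O(\sqrt{d\log(nr)/n})$ from $n$ samples in dimension $d$, where $r$ bounds the norm of the parameter. No estimator, efficient or not, improves the first term by more than a factor of two, or the second by more than the logarithm. The guarantee holds online and for every monotone Lipschitz link. It comes from an explicit non-convex loss whose stationary points all have error at most $\eta/(1-\eta)$. We show that no $\alpha$-loss has such a landscape, and that logarithmic tails are necessary for one.

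## I. Introduction

A loss function for noisy labels has two tasks. Its minimizer should resist the noise, and its landscape should let an algorithm find that minimizer. The usual convex losses can fail at the first task [1], while bounded losses put the second at risk.

The $\alpha$-loss family interpolates between these two cases. In [2], Sypherd *et al.* study its landscape in the logistic model through Strict-Local-Quasi-Convexity (SLQC), a notion due to Hazan *et al.* [3]. They show that SLQC persists when $\alpha$ slightly exceeds $1$, the direction in which experiments suggest robustness. This leaves open whether any $\alpha$, or any method at all, makes logistic regression provably robust and tractable for arbitrary features.

We answer this question for an adversary who controls a random $\eta$-fraction of the labels. Some such restriction is needed, since learning is hard under a complexity assumption when the adversary also selects the examples [4]. The $\rho$-estimators of Baraud and Chen [5] are robust for arbitrary features, but are not known to be efficiently computable. Efficient robust methods such as [6], [7] make assumptions on the features. Distribution-free methods based on convex losses [8], [9] have a bias bound that grows with $r$. Chen *et al.* [10] remove this bias for *linear* regression.

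The closest work concerns classification under Massart noise. Diakonikolas *et al.* [11] learn halfspaces with a leaky ReLU loss, and Chen *et al.* [12] obtain a proper learner. Diakonikolas and Zarifis [13] and Chandrasekaran *et al.* [14] divide this loss by the current margin and need only $\tilde O(\gamma^{-2}\epsilon^{-2})$ samples at margin $\gamma$. The papers [12], [14] also treat generalized linear models, but they bound classification error rather than the error of the probabilities. Our loss extends their reweighting from a step function to any monotone link. Exponential weights with log-concave sampling were used for logistic regression in [15], and log-concave density updates for corrupted contextual search in [16].

We make three contributions:

1. For every $\alpha$, the $\alpha$-risk can have a local minimum with constant error once $r\ge100/\eta^2$. Any fixed monotone margin loss without bad stationary points must have logarithmic tails (Theorem 1 and Proposition 2).
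2. We construct a loss whose stationary points all have error at most $\eta/(1-\eta)$, for every feature distribution and every $r$ (Theorem 2).
3. Our main result is a proper learner that attains this error at a nearly minimax rate, in time polynomial in $d$, $n$ and $\log r$ (Theorem 3 and Corollary 1). To our knowledge, no efficient estimator was known to achieve error $O(\eta)+\tilde O(\sqrt{d/n})$ for arbitrary features.

As byproducts, we obtain robust regression in families with monotone likelihood ratio, and a proper Massart learner whose sample size is nearly linear in $d\log(1/\gamma)$.

## II. Preliminaries

Throughout, $\mathbb B_d(r)$ is the centered Euclidean ball of radius $r\ge1$, $\sigma(z)=1/(1+e^{-z})$, and $C$ denotes an absolute constant that may change from line to line. Running times count arithmetic operations and function evaluations.

### A. The Corrupted Logistic Model and $\alpha$-loss

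**Definition 1.** Let $\eta\in[0,1/2)$ and $\theta^*\in\mathbb B_d(r)$. A pair $(X,Y)\in\mathbb B_d(1)\times\{0,1\}$ follows the *$\eta$-corrupted logistic model* if
$$p(x):=\mathbb P[Y=1\mid X=x]=(1-\eta)\,\sigma(\langle\theta^*,x\rangle)+\eta\, q(x)$$
for an arbitrary function $q$ with values in $[0,1]$. The *error* of $\theta$ is
$$\operatorname{err}(\theta):=\mathbb E\,\big|\sigma(\langle\theta,X\rangle)-\sigma(\langle\theta^*,X\rangle)\big|.$$

We call $x$ *clean* if $q(x)=\sigma(\langle\theta^*,x\rangle)$. With
$$u_\eta(z):=(1-\eta)\sigma(z)+\eta/2,$$
the model says exactly that
$$|p(x)-u_\eta(\langle\theta^*,x\rangle)|\le\eta/2. \tag{1}$$

A *margin loss* is a nonincreasing $C^1$ function $\phi$. Its risk is $R(\theta)=\mathbb E\,\phi((2Y-1)\langle\theta,X\rangle)$. Writing $w=-\phi'$ and $z=\langle\theta,X\rangle$, we have
$$-\nabla R(\theta)=\mathbb E\big[\big(p(X)w(z)-(1-p(X))w(-z)\big)X\big]. \tag{2}$$
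A point $\theta\in\mathbb B_d(r)$ is *stationary* if $\langle\nabla R(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathbb B_d(r)$. Every local minimizer on the ball is stationary.

The $\alpha$-loss is $\phi_\alpha(z)=\frac{\alpha}{\alpha-1}(1-\sigma(z)^{1-1/\alpha})$, extended by continuity to $\alpha\in\{1,\infty\}$. We denote its risk by $R_\alpha$. It satisfies
$$w_\alpha(z)=\sigma(z)^{1-1/\alpha}\sigma(-z)=e^{-z/\alpha}w_\alpha(-z). \tag{3}$$

### B. Strict-Local-Quasi-Convexity

A function $R$ is $(\epsilon,\kappa,\theta^*)$-SLQC at $\theta$ [3] if either $R(\theta)-R(\theta^*)\le\epsilon$, or
$$\nabla R(\theta)\ne0\quad\text{and}\quad\langle\nabla R(\theta),\theta'-\theta\rangle\le0\ \text{ whenever }\|\theta'-\theta^*\|\le\epsilon/\kappa. \tag{4}$$
When (4) holds, a step of Normalized Gradient Descent (NGD) of length $\epsilon/\kappa$ decreases $\|\theta-\theta^*\|^2$ by at least $(\epsilon/\kappa)^2$. Under corruption, small risk need not mean small error. We will therefore establish (4) at every point whose *error* is large.

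### C. Log-Concave Densities

We use the following results of Lovász and Vempala.

**Proposition 1** ([17], [18]).

(a) A real log-concave variable $Z$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb P[|Z-\mathbb EZ|>ks]\le e^{1-k}$ for all $k\ge0$.

(b) Let $F$ be convex and $\Lambda$-Lipschitz on $\mathbb B_d(r)$. The density $\pi\propto e^{-F}$ can be sampled to total variation error $\xi$ in time $\operatorname{poly}(d,\log(2+\Lambda r),1/\xi)$.

Let $\mu$ and $\Sigma$ be the mean and covariance of such a $\pi$. Linear images of $\pi$ are log-concave, so (a) bounds their fourth moments. By Chebyshev's inequality, the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $\operatorname{poly}(d,n)$ samples satisfy
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le1/n,\qquad \Sigma/4\preceq\hat\Sigma\preceq4\Sigma \tag{5}$$
with probability at least $1-1/n^2$.

## III. Landscapes in the Corrupted Logistic Model

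Without corruption, every finite $\alpha$ has a benign landscape on $\mathbb R^d$. Indeed, let $z^*=\langle\theta^*,X\rangle$. By (3), the scalar factor in (2) is $(1-p)w_\alpha(-z)(e^{z^*-z/\alpha}-1)$, which has the sign of $\alpha z^*-z$. Hence $\langle\nabla R_\alpha(\theta),\theta-\alpha\theta^*\rangle>0$ unless $z=\alpha z^*$ almost surely. This also shows that $\theta/\alpha$ is the natural estimate of $\theta^*$.

Any positive amount of corruption destroys this picture, however $\alpha$ is tuned to $\eta$ and $r$.

**Theorem 1.** *Let $\eta\in(0,1/2)$, $r\ge100/\eta^2$ and $\alpha\in(0,\infty]$. There is an $\eta$-corrupted logistic model with $d=1$ in which $R_\alpha$ has a local minimizer $\theta$ on $[-r,r]$ with $\operatorname{err}(\theta)\ge1/3$ and $\operatorname{err}(\theta/\alpha)\ge1/3$. For $\alpha\le1$, it is a global minimizer.*

*Proof.* Take $\theta^*=r$.

**Case 1:** $\alpha\le2$. Put mass $3/4$ on the clean point $5/r$, and mass $1/4$ on the point $1$ with $q(1)=0$. Let $\theta_1=\alpha\log(2/\eta)$. By (3), $w_\alpha(\theta_1)=\frac\eta2w_\alpha(-\theta_1)$. The number $a=\sigma(-\theta_1)$ lies in $[\eta^2/8,1/2]$, so
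$$w_\alpha(-\theta_1)\ge 2^{1/\alpha}\,\tfrac a2\,(2a)^{-1/\alpha}\ge2^{1/\alpha}\sqrt{a/8}\ge2^{1/\alpha}\eta/8 .$$
Also $w_\alpha(z)\le2^{1/\alpha}/4$ for $z\ge0$. Since $1-p(1)\ge\eta$, (2) gives
$$-R_\alpha'(\theta_1)\le2^{1/\alpha}\left(\frac1r-\frac{\eta^2}{64}\right)<0 .$$
Thus a minimizer $\theta$ over $[-r,\theta_1]$ is a local minimizer over $[-r,r]$. It is global for $\alpha\le1$, because $R_\alpha$ is then convex [2]. Both $\theta$ and $\theta/\alpha$ are at most $2\log(2/\eta)$, so their errors are at least $\frac34(\sigma(5)-\sigma(0.04))>1/3$.

**Case 2:** $\alpha>2$. Let $t=\eta/2$. Put mass $3/4$ on the clean point $1$, and mass $1/4$ on the point $t/r$ with $q(t/r)=0$. At the latter point,
$$p\,(1+e^{t/\alpha})\le(1-\eta)e^t\le1-\eta/3 .$$
Moreover, $w_\alpha(t)\ge0.24$ and $w_\alpha(-r)\le e^{-r/2}$. By (2) and (3),
$$-R_\alpha'(-r)\le e^{-r/2}-\frac{\eta^2}{100r}\le e^{-r/2}-r^{-2}<0 .$$
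So $-r$ is a local minimizer. Every $\theta\le0$ has error at least $\frac34(\sigma(r)-\frac12)>1/3$. ∎

The first example exploits a loss that gives too much weight to distant flipped labels. The second exploits a loss that gives up on distant mistakes. Together with a third example, they determine the tails of any loss that avoids bad stationary points.

**Proposition 2.** *Fix $\eta\in(0,1/2)$ and a margin loss $\phi$. Suppose that, for every $r$ and every $\eta$-corrupted logistic model with $d\le2$, all stationary points have error below $1/3$. Then $|z\phi'(z)|$ is bounded above and bounded away from zero as $|z|\to\infty$.*

*Proof.* We have $w(0)>0$, since otherwise $\theta=0$ is always stationary. The claim follows by combining three bounds.

First, $w(z)\ge\eta w(-z)$ for every $z>0$. Otherwise, the distribution of Case 1 has $R'(z)>0$ for large $r$. It then has a stationary point in $[-r,z)$, whose error exceeds $1/3$.

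Second, use the distribution of Case 2 with a small fixed $t$. As $t\to0$, the factor $pw(-t)-(1-p)w(t)$ tends to $-\eta w(0)$. Hence $-rR'(-r)\le rw(-r)-c$ for some $c>0$ independent of $r$. Since $-r$ cannot be stationary, $rw(-r)>c$ for all large $r$.

Third, suppose that $zw(z)$ is unbounded as $z\to\infty$. Choose $z$ with both $z$ and $zw(z)$ large, and let $r=2z$, $\theta=(r,0)$ and $\theta^*=(r,r)/\sqrt2$. Put mass $3/4$ on $(0,10/r)$ and mass $1/4$ on $(1/2,-b)$, both clean, where $b\in[0,1/4]$. At the latter point $p\to1$ uniformly in $b$, so the first bound gives $pw(z)-(1-p)w(-z)\ge w(z)/2$. The second coordinate of $-\nabla R(\theta)$ is positive at $b=0$, and is at most $8w(0)/r-w(z)/32<0$ at $b=1/4$. For some $b$, therefore, $-\nabla R(\theta)$ is a positive multiple of $\theta$. Then $\theta$ is stationary and has error at least $\frac34(\sigma(7)-\frac12)>1/3$, a contradiction. ∎

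We now construct a loss with these tails. The idea is to measure the score $z$ in units of the distance over which the link changes by as much as the adversary can hide.

Let $u:\mathbb R\to[0,1]$ be nondecreasing and let $\zeta\ge0$. For a *window* $[m-\rho,m+\rho]$ with $\rho>0$, define
$$c_+=u(m+\rho)-\zeta,\qquad c_-=u(m-\rho)+\zeta,\qquad g=c_+-c_-,$$
$$f(z,y)=\begin{cases}(c_+-y)(z-m)/\rho,& z\ge m,\\[2pt] (c_--y)(z-m)/\rho,& z<m.\end{cases} \tag{6}$$
The function $f$ is affine in $y$. If $g\ge0$ and $y\in[0,1]$, it is convex and $(1/\rho)$-Lipschitz in $z$.

**Lemma 1.** *If $|p-u(z^*)|\le\zeta$, then*
$$g-f(z^*,p)\ \ge\ |u(m)-u(z^*)|-2\zeta .$$

*Proof.* Suppose $z^*\ge m$; the other case is symmetric. Let $\xi=(z^*-m)/\rho$. Since $p\ge u(z^*)-\zeta$,
$$f(z^*,p)\le\xi\,\big(u(m+\rho)-u(z^*)\big)\le u(m+\rho)-u(z^*).$$
The second inequality holds because $(\xi-1)(u(m+\rho)-u(z^*))\le0$ by monotonicity. Hence
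$$g-f(z^*,p)\ge u(z^*)-u(m-\rho)-2\zeta\ge u(z^*)-u(m)-2\zeta. \qquad∎$$

For the logistic model with $\eta>0$, take $u=u_\eta$ and $\zeta=\eta/2$. Let $\rho(m)$ be the unique half-width for which $g=0$, and let $c(m)$ be the common value of $c_\pm$. Using $\sigma(m+\rho)-\sigma(m-\rho)=\sinh\rho/(\cosh m+\cosh\rho)$, we find
$$\rho(m)=\log\frac{\eta\cosh m+\sqrt{\eta^2\cosh^2m+1-2\eta}}{1-2\eta},\qquad c(m)=(1-\eta)\,\sigma(m+\rho(m)).$$
Here $\rho$ is even, $\rho\ge2\eta$, and $c(-m)=1-c(m)$.

**Definition 2.** The *window loss* is the margin loss
$$\phi_W(z)=-\int_0^z\frac{1-c(m)}{\rho(m)}\,dm .$$
We denote its risk by $R_W$.

This loss behaves like $-\eta\log z$ as $z\to\infty$ and like $(1-\eta)\log|z|$ as $z\to-\infty$.

**Theorem 2.** *In every $\eta$-corrupted logistic model with $\eta\in(0,1/2)$, and for every $\theta\in\mathbb R^d$,*
$$\langle\nabla R_W(\theta),\theta-\theta^*\rangle\ \ge\ (1-\eta)\operatorname{err}(\theta)-\eta. \tag{7}$$
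*Consequently, every stationary point has error at most $\eta/(1-\eta)$. Moreover, (4) holds with $\kappa=1/(2\eta)$ wherever $\operatorname{err}(\theta)>(\eta+\epsilon)/(1-\eta)$.*

*Proof.* By the symmetries of $\rho$ and $c$, the derivative of $\phi_W((2y-1)m)$ in $m$ is $(c(m)-y)/\rho(m)$ for $y\in\{0,1\}$. With $m=\langle\theta,X\rangle$, the left side of (7) is therefore $-\mathbb E f(z^*,p(X))$. Now (7) follows from (1) and Lemma 1 with $g=0$.

At a stationary point, the left side of (7) is nonpositive. For the last claim, the left side exceeds $\epsilon$ while $\|\nabla R_W\|\le\kappa$, so (4) follows from the Cauchy–Schwarz inequality. ∎

In particular, NGD on $R_W$ started at the origin visits a point of error at most $(\eta+\epsilon)/(1-\eta)$ within $r^2/(2\eta\epsilon)^2$ steps.

## IV. Efficient Learning in the Corrupted Logistic Model

The last bound uses population gradients and is polynomial in $r$. We now turn Lemma 1 into a learner whose sample size is linear in $d\log r$, up to a logarithm of $n$. We work in a more general setting.

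**Definition 3.** Fix an unknown $\theta^*\in\mathbb B_d(r)$ and known $L\ge1$ and $\zeta\ge0$. Each round $t=1,\dots,n$ proceeds as follows.

1. The learner outputs $\theta_t\in\mathbb B_d(r)$.
2. An adversary, knowing $\theta_t$ and the past, reveals $x_t\in\mathbb B_d(1)$ and a nondecreasing $L$-Lipschitz link $u_t:\mathbb R\to[0,1]$.
3. The learner observes $y_t\in[0,1]$. Its conditional mean $p_t$, given everything so far, satisfies $|p_t-u_t(\langle\theta^*,x_t\rangle)|\le\zeta$.

**Theorem 3.** *For $n\ge2$, there is a learner running in time $\operatorname{poly}(d,n,\log(Lr))$ such that*
$$\frac1n\sum_{t=1}^n\mathbb E\,\big|u_t(\langle\theta_t,x_t\rangle)-u_t(\langle\theta^*,x_t\rangle)\big|\ \le\ 2\zeta+C\sqrt{\frac{d\log(nLr)}{n}} .$$

The learner maintains a log-concave density and outputs its approximate mean. It uses the window with $g=0$, unless that window is much narrower than the spread of the density along $x_t$. In that case it widens the window, which keeps the update small. Widening costs $g$ in Lemma 1. However, it also gives $f$ a kink of size $g/\rho$, and the kink raises the average of $f$ enough to repay this cost.

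We may assume $\zeta\ge1/n$, by increasing $\zeta$ if necessary. Let
$$D=1+d\log(2+2n^2Lr).$$
We may also assume $n\ge D$, since the theorem is otherwise trivial. The parameter $K\ge1$ below equals $1$ except in Corollary 4.

---

**Algorithm 1: Windowed exponential weights**

Let $\lambda=\sqrt{D/n}/(100K)$, and let $\pi_1$ be uniform on $\mathbb B_d(r)$. For $t=1,\dots,n$:

1. Estimate the moments of $\pi_t$ as in (5), and output $\theta_t=\hat\mu$.
2. Receive $x_t$ and $u_t$. Set $m=\langle\theta_t,x_t\rangle$, $\rho_0=(x_t^\top\hat\Sigma x_t)^{1/2}/(16K)$ and $J(\rho)=u_t(m+\rho)-u_t(m-\rho)$.
3. If $J(2r)<2\zeta$, set $f_t=0$ and $g_t=0$. Otherwise, take the least $\rho\ge\rho_0$ with $J(\rho)\ge2\zeta$, and define $f_t$ and $g_t$ by (6).
4. Receive $y_t$, and set $\pi_{t+1}(\theta)\propto\pi_t(\theta)\exp\big(-\lambda f_t(\langle\theta,x_t\rangle,y_t)\big)$.

---

By construction $g_t\ge0$, so every $\pi_t$ is log-concave. By continuity of $J$,
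$$g_t=0\quad\text{or}\quad\rho=\rho_0. \tag{8}$$
Write $z_t^*=\langle\theta^*,x_t\rangle$, and define the *gain* $G_t=Kg_t-f_t(z_t^*,p_t)$.

**Lemma 2.** *Let $A_1\supseteq\dots\supseteq A_n$ be events such that $A_t$ is determined by the end of step 1 of round $t$, and (5) holds in round $t$ on $A_t$. Then*
$$\mathbb E\sum_{t=1}^n\mathbf 1_{A_t}G_t\le CK\sqrt{Dn}.$$

*Proof.* Take densities with respect to the uniform probability measure on $\mathbb B_d(r)$, and let $\Phi_t=-\log\pi_t(\theta^*)$. Then $\Phi_1=0$.

We first show that $\Phi_t\ge-D$. Every window used satisfies $2L\rho\ge J(\rho)\ge2/n$. Hence each $f_t$ is $nL$-Lipschitz, and $\log\pi_t$ is $n^2L$-Lipschitz for $t\le n+1$. Shrink the ball toward $\theta^*$ by the factor $\beta=1/(2+2n^2Lr)$. The resulting set has measure $\beta^d$, and on it $\pi_t\ge\pi_t(\theta^*)/e$. Thus $\pi_t(\theta^*)\le e\beta^{-d}=e^D$.

Next, fix a round and work on $A_t$. Let $Z=\langle\theta,x_t\rangle$ with $\theta\sim\pi_t$, let $F=f_t(Z,y_t)$, and let $\mathbb E_t$ average over $\theta$ only. Then
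$$\Phi_{t+1}-\Phi_t=\lambda f_t(z_t^*,y_t)+\log\mathbb E_te^{-\lambda F}. \tag{9}$$
We claim that
$$\log\mathbb E_te^{-\lambda F}\le-\lambda Kg_t+32\lambda K/n+C\lambda^2K^2. \tag{10}$$
If $J(2r)<2\zeta$ or $x_t=0$, then $F=0$ and $g_t=0$, and the claim is clear. Otherwise, let $s>0$ be the standard deviation of $Z$. By (5),
$$|\mathbb E_tZ-m|\le\frac sn,\qquad\frac{s}{32K}\le\rho_0\le\frac{s}{8K}.$$
The density of $Z$ is at most $1/s$, so $\mathbb E_t|Z-m|\ge s/4$. Now write
$$F=\Big(\frac{c_++c_-}{2}-y_t\Big)\frac{Z-m}{\rho}+\frac{g_t}{2}\cdot\frac{|Z-m|}{\rho}.$$
The first term has mean at least $-32K/n$. By (8), the second has mean at least $Kg_t$.

Further, $|F|\le32KT$, where $T=|Z-m|/s$ satisfies $\mathbb P[T>k]\le e^{2-k}$ by Proposition 1. Since $32\lambda K\le1/3$, the inequality $e^{-a}\le1-a+a^2e^{|a|}$ gives
$$\mathbb E_te^{-\lambda F}\le1-\lambda\mathbb E_tF+(32\lambda K)^2\,\mathbb E_t[T^2e^{T/3}]\le1-\lambda\mathbb E_tF+C\lambda^2K^2 .$$
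This proves (10).

The rounds in which $A_t$ holds form an initial segment. Summing (9) over them and using $\Phi_t\ge-D$ gives
$$\sum_t\mathbf 1_{A_t}\big(Kg_t-f_t(z_t^*,y_t)\big)\le D/\lambda+32K+C\lambda K^2n\le CK\sqrt{Dn}.$$
Finally, $f_t$ is affine in $y$ and is chosen before $y_t$. Taking expectations therefore replaces $y_t$ by $p_t$. ∎

*Proof of Theorem 3.* Take $K=1$. In every round,
$$G_t\ge|u_t(m)-u_t(z_t^*)|-2\zeta. \tag{11}$$
If a window is used, this is Lemma 1. Otherwise $G_t=0$, and the right side is negative because $|m-z_t^*|\le2r$.

Let $A_t$ be the event that (5) holds in rounds $1,\dots,t$. Then $\mathbb P[A_t]\ge1-1/n$. By (11) and Lemma 2, the expected total error is at most $2\zeta n+C\sqrt{Dn}+1$, as required.

Step 1 takes the stated time by Proposition 1(b), since $-\log\pi_t$ is convex and $n^2L$-Lipschitz. Step 3 need not be solved exactly. If $J(\rho_0)<2\zeta$, bisection finds $\rho>\rho_0$ with $\zeta_t:=J(\rho)/2\in[\zeta,\zeta+1/n]$ in $O(\log(nLr))$ steps. Using $\zeta_t$ in (6) preserves (8) and weakens (11) by at most $2/n$. ∎

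We now return to independent samples from the logistic model.

**Corollary 1.** *Given $\eta\in[0,1/2)$ and $n\ge2$ samples from any $\eta$-corrupted logistic model, one can compute $\hat\theta\in\mathbb B_d(r)$ in time $\operatorname{poly}(d,n,\log r)$ with*
$$\mathbb E\operatorname{err}(\hat\theta)\le\frac{\eta}{1-\eta}+C\sqrt{\frac{d\log(nr)}{n}} .$$
*Conversely, suppose $n\ge d$ and $r\ge\max\{\sqrt d,\log\frac1{1-2\eta}\}$. Then every estimator of the clean probabilities has, on some such model, expected error at least*
$$\max\Big\{\frac{\eta}{2(1-\eta)},\ \frac1{10}\sqrt{\frac dn}\Big\}.$$

*Proof.* By (1), Theorem 3 applies with $u_t=u_\eta$ and $\zeta=\eta/2$. Since $x_t$ is independent of $\theta_t$, its $t$-th term equals $(1-\eta)\mathbb E\operatorname{err}(\theta_t)$. Return a uniformly random iterate.

For the first lower bound, let $X=e_1$ and $\theta^*=\pm e_1\log\frac1{1-2\eta}$. The adversary can make $p=1/2$ under both choices, while their clean probabilities differ by $\eta/(1-\eta)$.

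For the second, let $X$ be uniform on $e_1,\dots,e_d$, all clean, and let $\theta^*\in\{\pm a\}^d$ with $a=\sqrt{d/n}$. Changing one sign changes the law of the sample by $(n/d)\,a\tanh(a/2)\le1/2$ in relative entropy, and hence by at most $1/2$ in total variation. Averaging over the signs, the expected error at each $e_i$ is at least $\frac14(\sigma(a)-\sigma(-a))\ge a/10$. ∎

At the cost of a constant factor, $\eta$ need not be known and the bound holds with high probability. The argument is the standard combination of majority selection and Lepski's method.

**Corollary 2.** *For $\delta\in(0,1/2)$, a polynomial-time algorithm that is not given $\eta$ returns, with probability at least $1-\delta$, a parameter of error at most $C\big(\eta+\sqrt{d\log(nr)\log(n/\delta)/n}\big)$.*

*Proof.* Let $k=\lceil C\log(n/\delta)\rceil$ and $\epsilon=\sqrt{Dk/n}$. We may assume $\epsilon\le1/2$. Let $\zeta_j=2^j\epsilon$ for $j=0,1,\dots$, up to the first value above $1$. Split half of the data into $k$ batches. For each $j$ and each batch, run Theorem 3 with link $\sigma$ and parameter $\zeta_j$, and keep a random iterate.

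If $\zeta_j\ge\eta$, the hypothesis of the theorem holds. By Markov's inequality, each output at level $j$ then has error at most $C_1\zeta_j$ with probability at least $3/4$, for a constant $C_1\ge1$. Use the remaining features to estimate the mean absolute distances between the predictions of all outputs. By Hoeffding's inequality, with probability $1-\delta$ all estimates are accurate to $\epsilon$, and a strict majority of the outputs at each level with $\zeta_j\ge\eta$ have error at most $C_1\zeta_j$.

Say that an output *passes* $j$ if, for every $i\ge j$, it is within estimated distance $3C_1\zeta_i$ of a strict majority of the outputs at level $i$. Return an output that passes the least possible $j$. Let $j^*$ be the first level with $\zeta_{j^*}\ge\eta$. An accurate output at this level passes $j^*$, so the returned one does too. It is then close to an accurate output at level $j^*$, and its error is at most $5C_1\zeta_{j^*}\le5C_1(2\eta+\epsilon)$. ∎

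Because the link may depend on $\theta_t$, Theorem 3 also covers unbounded responses. The next result includes one-parameter exponential families in their natural parameter.

**Corollary 3.** *Let $(P_z)_{|z|\le r}$ be laws on $\mathbb R$ with monotone likelihood ratio and $\mathrm{TV}(P_z,P_{z'})\le L|z-z'|$, whose distribution functions and medians can be evaluated. Suppose that $Y$ given $X=x$ has law $(1-\eta)P_{\langle\theta^*,x\rangle}+\eta Q_x$, where $\eta<1/2$ is known and $Q_x$ is arbitrary. Then one can compute $\hat\theta$ in time $\operatorname{poly}(d,n,\log(Lr))$ with*
$$\mathbb E\,\mathrm{TV}\big(P_{\langle\hat\theta,X\rangle},P_{\langle\theta^*,X\rangle}\big)\le\frac{2\eta}{1-\eta}+C\sqrt{\frac{d\log(nLr)}{n}} .$$

*Proof.* In round $t$, let $\psi$ be the nondecreasing randomized threshold test with $\mathbb E_{P_m}\psi=1/2$. Let $v(z)=\mathbb E_{P_z}\psi$, extended as a constant on each side of $[-r,r]$. Then $v$ is nondecreasing and $L$-Lipschitz.

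For any event $A$, the test $\frac12+\frac12(\mathbf 1_A-P_m(A))$ also has level $1/2$. By the Neyman–Pearson lemma, $\psi$ is most powerful against each $z>m$, and $1-\psi$ against each $z<m$. Hence $|v(z)-v(m)|\ge\frac12\mathrm{TV}(P_z,P_m)$. Apply Theorem 3 with $y_t=\psi(Y_t)$, $u_t=(1-\eta)v+\eta/2$ and $\zeta=\eta/2$, and return a random iterate. ∎

Finally, consider Massart noise. Here $X\in\mathbb B_d(1)$, a unit vector $v^*$ satisfies $|\langle v^*,X\rangle|\ge\gamma$ almost surely, and the label $\mathbf 1[\langle v^*,X\rangle>0]$ is flipped with probability $\eta(X)\le\eta<1/2$. Earlier efficient learners need order $\gamma^{-2}\epsilon^{-2}$ samples [13], [14], or a higher polynomial in $d/\epsilon$ [11], [12], [19].

**Corollary 4.** *Let $K=2/(1-2\eta)$ and $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, a halfspace with misclassification probability at most $\eta+\epsilon$ can be found from*
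$$O\Big(\frac{K^2d}{\epsilon^2}\log\frac{Kd}{\gamma\epsilon}\,\log\frac1\delta\Big)$$
*samples, in time polynomial in this number.*

*Proof.* We may assume $\eta\ge2/n$, after adjusting constants. Run Algorithm 1 with this $K$, with $r=K/\gamma$ and $\zeta=\eta/2$. Let the link equal $\eta/2$ below $-1$, equal $1-\eta/2$ above $1$, and be linear in between. Step 3 can then be solved exactly, and a window is always used. Definition 3 holds with $\theta^*=rv^*$, and $|z^*|\ge K$.

We claim that $G_t\ge e_t-\eta$, where $e_t$ is the conditional probability that $\theta_t$ misclassifies round $t$. By symmetry assume $m\ge0$, so that $e_t=1-p$. Note that $\eta\le c_-\le c_+\le1-\eta$.

If $z^*\ge m$, then $p\ge1-\eta\ge c_+$, so $G_t\ge0\ge e_t-\eta$. Otherwise $G_t=Kg+\xi(c_--p)$, where $\xi=(m-z^*)/\rho$.

**Case 1:** $m+\rho<1$. Then $z^*\le-K$, so $\xi\ge K$ and $p\le\eta\le c_-$. The window lies in the linear part of the link, so $c_+\ge u(m)\ge1/2$. Hence $G_t\ge K(c_+-p)\ge1-2p\ge e_t-\eta$.

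**Case 2:** $m+\rho\ge1$. Then $c_+=1-\eta$, and
$$G_t-(e_t-\eta)=(K-1)g+(\xi-1)(c_--p).$$
If $z^*>0$, then $p\ge c_-$. Also $\xi\le1$, because $J(\rho)>0$ forces $m-\rho<1$. So the last term is nonnegative. If $z^*<0$, then $p\le c_-$, and the last term is nonnegative unless $\xi<1$. In that event $m-\rho<-1$, so $g=1-2\eta$ and $(K-1)g\ge1\ge c_--p$. This proves the claim.

Let $A_t$ be the event that, in rounds $1,\dots,t$, (5) holds and every iterate has misclassification probability above $\eta+\epsilon$. Lemma 2 gives $\epsilon n\,\mathbb P[A_n]\le CK\sqrt{Dn}$. For $n\ge CK^2D/\epsilon^2$, some iterate is therefore good with probability at least $1/2$. Repeat $O(\log(1/\delta))$ times, choose the best iterate on $O(\epsilon^{-2}\log(n/\delta))$ fresh samples, and rescale $\epsilon$. ∎

## V. Concluding Remarks

Robustness to corrupted labels and tractability are compatible in the logistic model, for every feature distribution. They cannot be obtained by choosing $\alpha$ so that all local minima are good (Theorem 1). A loss with that property for its stationary points needs logarithmic tails (Proposition 2), and the window loss is one such loss (Theorem 2). The same inequality gives an efficient proper learner with a nearly minimax rate (Theorem 3 and Corollary 1).

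We have not closed the factor of two in Corollary 1. The statistical query lower bound of Nasser and Tiegel [20] for Massart halfspaces suggests that it is unavoidable for efficient algorithms when $\eta$ is small, but we do not prove this. It also remains open whether the factor $\log r$ can be removed for independent samples, whether a second-order method can replace log-concave sampling at the same rate, and what is achievable with more than two classes.
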